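# A Short Proof of EFX and Pareto-Optimality for Mixed Manna with Absolute Identical Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of indivisible items that agents may like, dislike or be indifferent to. Aleksandrov and Walsh proved that, with additive and absolute identical utilities, their Minimax algorithm returns an EFX and Pareto-optimal allocation in $O(\max\{m\log m,mn\})$ time for $n$ agents and $m$ items. We give a shorter proof. It replaces their induction and its nested cases by a look at a single item: the last one that increases a given agent's envy of another. The proof allows arbitrary tie-breaking. It also covers their extensions to $-\alpha/0/\beta$ utilities and to problems with identical likes for each item and identical dislikes for each pure bad.

## 1 Introduction

In a mixed manna, one and the same item can benefit some agents and harm others. A demanding fairness property for this model is envy-freeness up to any item (EFX) [5, 9]. An envious agent must stop envying if we delete any item they like from the envied bundle, and also if we delete any item they dislike from their own. With general additive utilities, such an allocation need not exist [12].

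Aleksandrov and Walsh [3] showed that EFX can be achieved together with Pareto-optimality (PO) when the additive utilities are *absolute identical*. This means that the agents agree on the magnitude of each item, though perhaps not on its sign. Their algorithm, Minimax, handles the items from the largest magnitude to the smallest. An item that somebody likes goes to the poorest agent who likes it, and an item that everybody dislikes goes to the richest agent. The correctness of this algorithm [3, Theorem 3] is the central result of their paper, and it is the one we reprove.

The original proof shows by induction that every partial allocation is EFX. It has three cases, the first with two sub-cases. It checks the two EFX conditions separately and appeals to the order of the items four times.

Our proof rests on one observation:

> The items whose deletion EFX tests are exactly the items whose allocation increases the envy.

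Just before the last of these items is allocated, there is no envy. The final envy is therefore at most the magnitude of this item, which is the smallest among them. The argument needs no induction, treats both EFX conditions at once, and uses the order of the items once. It relies on no earlier result.

Sections 2, 3 and 4 contain related work, definitions and an example. Section 5 proves the theorem, Section 6 applies it to ternary utilities, and Section 7 concludes.

## 2 Related work

For goods with identical additive utilities, Minimax is Graham's longest-processing-time rule [11], which Barman, Krishnamurthy and Vaish [7] showed to be EFX. Akrami, Rezvan and Seddighin [1] obtained EFX and PO for goods that each agent values either at zero or at a common value. Camacho et al. [8] did so for such goods and, separately, for such bads. For goods alone, a standard argument inspects the last good added to the envied bundle (see e.g. [4, Section 4.1.2]), much as one inspects the last job on a machine in scheduling. Our proof adapts this idea. What we add is the choice of item that makes it work for mixed manna. That item depends on the ordered pair of agents and may lie in either bundle.

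For goods and bads with identical additive utilities, the greedy rule appears in Aziz and Rey [6], with an inductive proof, and in [2]. The closest work is [3], which allows agents to disagree on signs. We take from it the algorithm, the Pareto-optimality argument, and the fact that no agent values a bundle more than its owner does.

Livanos, Mehta and Murhekar [13] study the same domain as our condition (★) below, using three phases and envy graphs. Their definition of EFX asks for just one of the two conditions for each pair of agents. Their algorithm can violate the definition used here. For example, with two agents and three items of common utilities $1,1,-2$, it gives one good to each agent and then the bad to one of them. Choi, Li and Teh [10] show that, under (★) up to known agent-specific scales, the selection rule of Minimax maintains envy-freeness up to one item (EF1) and PO in any arrival order. Our proof recovers the unscaled form of their result.

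## 3 Formal preliminaries

There are agents $[n]=\{1,\dots,n\}$ and indivisible items $[m]=\{1,\dots,m\}$. Agent $a$ has utility $u_a(o)\in\mathbb R$ for item $o$. Utilities are *additive* throughout, so $u_a(S)=\sum_{o\in S}u_a(o)$. Agent $a$ *likes* $o$ if $u_a(o)>0$ and *dislikes* $o$ if $u_a(o)<0$. We put $M(o)=\max_{a\in[n]}u_a(o)$, and call $o$ a *pure bad* if $M(o)<0$.

Utilities are *absolute identical* if $|u_a(o)|=|u_b(o)|$ for all $a,b,o$. They are *ternary* if they all lie in $\{-\alpha,0,\beta\}$ for some $\alpha,\beta>0$.

An *allocation* $A=(A_1,\dots,A_n)$ partitions $[m]$ into possibly empty bundles. A *partial allocation* does so for a subset of $[m]$. Running times count arithmetic operations and comparisons.

**Envy-freeness up to one item.** The *envy* of agent $a$ for agent $b$ is the possibly negative number
$$e_{ab}(A)=u_a(A_b)-u_a(A_a).$$

**Definition 1 (EFX).** An allocation $A$ is *EFX* if both of the following hold for all distinct agents $a,b$:

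1. $u_a(A_a\setminus\{o\})\ge u_a(A_b)$ for every $o\in A_a$ that $a$ dislikes;
2. $u_a(A_a)\ge u_a(A_b\setminus\{o\})$ for every $o\in A_b$ that $a$ likes.

This is the definition in [3]. By additivity, each of these inequalities reads $e_{ab}(A)\le|u_a(o)|$.

**Definition 2 (EF1).** An allocation $A$ is *EF1* if, whenever $e_{ab}(A)>0$, some $o\in A_a\cup A_b$ satisfies $u_a(A_a\setminus\{o\})\ge u_a(A_b\setminus\{o\})$.

**Pareto-optimality.** Our efficiency criterion is the usual one.

**Definition 3 (PO).** An allocation is *PO* if no other allocation gives every agent at least as much utility and some agent more.

## 4 Further motivation

The following run of Minimax shows why the standard argument for goods must be changed. The tie for item 1 is broken in favour of agent 2.

| item | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $u_1$ | 12 | 7 | 6 | −5 | −2 | 1 |
| $u_2$ | 12 | −7 | 6 | −5 | 2 | 1 |
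| recipient | 2 | 1 | 1 | 1 | 2 | 1 |
| $e_{12}$ afterwards | **12** | 5 | −1 | **4** | 2 | 1 |

The last item of either bundle is the wrong place to look, because agent 1 is already envious before items 5 and 6. The last item of agent 2 that agent 1 likes is item 1. Stopping there misses the harm done later by item 4.

Instead, we follow the bottom row. It rises only at items 1 and 4, and these are the two items that EFX tests for this pair. Just before item 4, it is not positive. So it ends at no more than $|u_1(4)|=5$, which settles both tests.

## 5 Absolute identical additive utilities

We use only the following property of the utilities. It is the hypothesis of [3, Corollary 2].

> **(★)** If agent $a$ likes item $o$, or $o$ is a pure bad, then $u_a(o)=M(o)$.

Absolute identical utilities satisfy (★), because two utilities with the same magnitude and the same sign are equal.

**Theorem 1.** *With absolute identical additive utilities, and more generally with additive utilities satisfying (★), Algorithm 1 returns an EFX and PO allocation in $O(\max\{m\log m,mn\})$ time, however ties are broken.*

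**Algorithm 1** (Minimax [3]).

1. Renumber the items so that $|M(1)|\ge\dots\ge|M(m)|$.
2. Start with empty bundles. For $t=1,\dots,m$, add item $t$ to the bundle of an agent $c$ chosen as follows:
   - if $M(t)>0$, then $c$ has the least current utility $u_c(A_c)$ among the agents who like $t$;
   - if $M(t)<0$, then $c$ has the greatest current utility $u_c(A_c)$ among all agents;
   - if $M(t)=0$, then $c$ is any agent with $u_c(t)=0$.
3. Return $A=(A_1,\dots,A_n)$.

In [3], items with $M>0$ precede pure bads of equal magnitude. That is one permitted way of breaking the ties in step 1.

*Proof.* By (★), every item $o$ goes to an agent who values it at $M(o)$. Hence $A$ maximizes the sum of the agents' utilities, and so it is PO. For the same reason, no agent ever values a bundle more than its owner does.

For EFX, fix distinct agents $a,b$, and let
$$R=\{o\in A_b: u_a(o)>0\}\ \cup\ \{o\in A_a: u_a(o)<0\}.$$
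Each $o\in R$ has $u_a(o)=M(o)$, since $a$ either likes it or owns it. Allocating an item $o\in R$ thus increases $e_{ab}$ by $|M(o)|$, and allocating any other item does not increase $e_{ab}$. We must show that $e_{ab}(A)\le|M(o)|$ for every $o\in R$, so we may assume $R\ne\emptyset$.

Let $t$ be the last item of $R$, and let $B$ be the partial allocation just before $t$ is allocated. Either $b$ received $t$ as a poorest agent among those who like it, and $a$ is among those, or $a$ received the pure bad $t$ as a richest agent. Either way, $u_b(B_b)\le u_a(B_a)$. As $b$ owns $B_b$, we also have $u_a(B_b)\le u_b(B_b)$. Therefore $e_{ab}(B)\le0$. No item after $t$ increases the envy, so for every $o\in R$,
$$e_{ab}(A)\ \le\ e_{ab}(B)+|M(t)|\ \le\ |M(t)|\ \le\ |M(o)|, \tag{1}$$
where the last inequality holds because $o\le t$. Hence $A$ is EFX.

Finding all values $M(o)$ takes $O(mn)$ time and sorting takes $O(m\log m)$. If we store the agents' current utilities, each of the $m$ rounds takes $O(n)$ time. □

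The original induction also gives EFX and PO at every intermediate step. This follows from Theorem 1 as well. Moreover, the proof shows what remains true without sorting, which is the unscaled case of [10, Theorem 4.2].

**Corollary 1.** *With additive utilities satisfying (★), every partial allocation built by Algorithm 1 is EFX and PO for the items allocated so far. If step 1 is omitted, every such partial allocation is EF1 and PO for those items.*

*Proof.* The first $k$ rounds form a run of the algorithm on the first $k$ items, and (★) holds for these items. Theorem 1 gives the first claim.

For the second claim, note that sorting entered the proof of EFX and PO only in the last inequality of (1). If $R$ is empty, the envy never rises above its initial value of zero. Otherwise it ends at no more than $|M(t)|=|u_a(t)|$, and deleting $t$ removes it. □

## 6 Ternary additive utilities

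The guarantee of Minimax for ternary utilities [3, Theorem 5] is another instance of Theorem 1.

**Corollary 2.** *With additive utilities in $\{-\alpha,0,\beta\}$, where $\alpha,\beta>0$, Algorithm 1 returns an EFX and PO allocation.*

*Proof.* If $a$ likes $o$, then $u_a(o)=\beta=M(o)$. If $o$ is a pure bad, then $u_a(o)=-\alpha=M(o)$ for every $a$. Thus (★) holds. □

## 7 Conclusions

We proved the correctness of Minimax by locating, for each ordered pair of agents, the last item that increases the envy. This one argument yields all the guarantees in Table 1. The guarantees themselves were known, and our contribution is the proof. We have not revisited the other algorithm of [3], a variant of double round-robin, or the impossibility results given there.

**Table 1.** Guarantees of the Minimax selection rule with additive utilities.

| utilities | order of items | guarantee | here | earlier result |
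|---|---|---|---|---|
| absolute identical | sorted | EFX and PO | Theorem 1 | [3, Theorem 3] |
| (★) | sorted | EFX and PO | Theorem 1 | [3, Corollary 2] |
| $-\alpha/0/\beta$ | sorted | EFX and PO | Corollary 2 | [3, Theorem 5] |
| (★) | arbitrary | EF1 and PO | Corollary 1 | [10, Theorem 4.2] |

## References

1. Akrami, H., Rezvan, R., Seddighin, M.: An EF2X allocation protocol for restricted additive valuations. arXiv:2202.13676 (2022)
2. Aleksandrov, M., Walsh, T.: Greedy algorithms for fair division of mixed manna. arXiv:1911.11005 (2019)
3. Aleksandrov, M., Walsh, T.: Two algorithms for additive and fair division of mixed manna. arXiv:2007.04129 (2020)
4. Amanatidis, G., Aziz, H., Birmpas, G., Filos-Ratsikas, A., Li, B., Moulin, H., Voudouris, A.A., Wu, X.: Fair division of indivisible goods: recent progress and open questions. arXiv:2208.08782 (2022)
5. Aziz, H., Caragiannis, I., Igarashi, A., Walsh, T.: Fair allocation of indivisible goods and chores. In: IJCAI 2019, pp. 53–59 (2019)
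6. Aziz, H., Rey, S.: Almost group envy-free allocation of indivisible goods and chores. arXiv:1907.09279 (2019)
7. Barman, S., Krishnamurthy, S.K., Vaish, R.: Greedy algorithms for maximizing Nash social welfare. In: AAMAS 2018, pp. 7–13 (2018)
8. Camacho, F., Fonseca-Delgado, R., Pino Pérez, R., Tapia, G.: Generalized binary utility functions and fair allocations. Mathematical Social Sciences (2023). arXiv:2109.08461
9. Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. In: EC 2016, pp. 305–322 (2016)
10. Choi, K.-W., Li, M., Teh, N.: Temporal fair division of indivisible mixed manna: tractable settings. arXiv:2608.20033 (2026)
11. Graham, R.L.: Bounds on multiprocessing timing anomalies. SIAM Journal on Applied Mathematics 17(2), 416–429 (1969)
12. Hosseini, H., Sikdar, S., Vaish, R., Xia, L.: Fairly dividing mixtures of goods and chores under lexicographic preferences. arXiv:2203.07279 (2022)
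13. Livanos, V., Mehta, R., Murhekar, A.: (Almost) envy-free, proportional and efficient allocations of an indivisible mixed manna. arXiv:2202.02672 (2022)
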